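\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{thmtools,thm-restate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Loss-Calibrated Flow: A Convex Objective for Sampling from Unnormalized
Densities with Applications to Generative Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow model can be trained toward a Boltzmann density without target samples by requiring consistency with its own outputs. Score-Calibrated Flow shows that such a condition can have a unique solution. However, uniqueness does not imply that training finds it, and a flow with wrong mode weights can satisfy the condition up to an exponentially small error.
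In this paper, we replace the fixed-point equation by a convex minimization problem. \emph{Loss-Calibrated Flow} (LCF) applies a hinge to the sum of the potential and the model's own conditional flow matching (CFM) loss at each sample. The samples may come from any density, and that density is never evaluated. We solve this problem exactly. If the samples cover the target, its unique minimizer consists of the ideal flow and the log normalizing constant, and its optimality gap bounds the excess CFM risk under the target.
Iterating on self-generated samples converges for every target under mild growth conditions, with an exact formula for the error. The target is reached in a number of stages logarithmic in the largest initial density ratio, regardless of energy barriers, and no scheme that reweights its samples by the same factor is faster.
We also prove stability under training and solver errors, a total variation rate of order $1/n$ from $n$ biased samples, and a polynomial guarantee for well-conditioned linear models trained on their own ODE samples from a Gaussian start. For reinforcement learning, the construction yields one jointly convex objective for the flow policy and the soft value.
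\end{abstract}

\section{Introduction}

Diffusion and flow models owe much of their reliability to their training problem. Given target samples, conditional flow matching (CFM) is a least-squares regression \citep{lipman2023}. It is convex in the velocity field, and a small excess risk gives a good sampler however many modes the target has. This is also why flows are attractive as policies in reinforcement learning (RL), where several distinct actions can be worth keeping.

These guarantees do not carry over when the target is known only as $\pi\propto e^{\tau Q}$, as in maximum-entropy RL \citep{haarnoja2018}. The available samples then come from a replay buffer, from unconverged Markov chains, or from the model itself. Their distribution is wrong, and its density is often unknown.

Current approaches fall into three groups (see Appendix~\ref{app:related}). \emph{Density-based corrections} \citep{dern2025,li2026newton,he2026} compare the target with the density of the sampler, which must be computed. \emph{Trajectory objectives} \citep{malkin2023,richter2024} accept arbitrary samples, but are nonconvex in the velocity. \emph{Self-consistency methods} \citep{havens2025,havens2026,blessing2026bms,li2026scf} regress on the target score at self-generated endpoints. In the last group, \citet{li2026scf} proved that the ideal flow is the only solution of their score-calibrated condition. Their theorem leaves open whether the solution can be found, and whether an approximate solution is a good sampler. We ask whether learning without target samples can have the guarantees of CFM itself.

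In this paper, we show that it can, and we call the resulting method \emph{Loss-Calibrated Flow} (LCF). Let $\ell_v(x)$ be the suitably weighted CFM loss of a field $v$ at a single endpoint $x$. Given samples from a density $\rho$ and a number $M>1$, we minimize
\[
    b+M\,\E_{X\sim\rho}\big[(\tau Q(X)+\ell_v(X)-b)_+\big]
\]
over $v$ and a scalar $b$. A gradient step is an ordinary CFM step on those samples for which $\tau Q+\ell_v$ exceeds $b$. There are no importance weights, stop-gradients, or derivatives through a sampling trajectory.

We make the following contributions.
\begin{enumerate}
\item \textbf{A convex optimality condition.}
We identify the solution for every $\rho$. It is the ideal flow of the density closest to $\pi$ among those bounded by $M\rho$, which is $\pi$ itself when $\pi\le M\rho$ (Theorem~\ref{thm:convex}).

\item \textbf{Global convergence from self-generated samples.}
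After $k$ stages, the total variation error is exactly $\int(\pi-M^k\rho_0)_+$, the smallest possible for reweighting by a factor $M$ (Theorem~\ref{thm:global}). With an exploration step, errors do not accumulate across stages (Theorem~\ref{thm:robust}).

\item \textbf{Guarantees for finite models and samples.}
A linear model with $p$ parameters that contains the ideal flow reaches error $\eta$ from $\widetilde O(Mp/\eta)$ biased samples (Theorem~\ref{thm:finite}). If a well-conditioned model represents the tempered targets, polynomially many self-generated samples suffice, with no coverage or mixing assumption (Theorem~\ref{thm:cold}).

\item \textbf{A convex objective for generative RL.}
The flow policy and the soft value can be learned jointly from any replay distribution that covers the optimal policy (Theorem~\ref{thm:rl}).
\end{enumerate}

\section{Background}

\subsection{Sampling from Unnormalized Densities}

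The target is $\pi=e^{\tau Q}/Z$ on $\R^d$. We can evaluate $Q$, but not $Z$. Let $\calP$ be the set of positive densities $\nu$ with $\E_\nu e^{\epsilon|X|}<\infty$ for some $\epsilon>0$, such that $\log\nu$ is locally Lipschitz and its gradient grows at most polynomially. Throughout, we assume $\pi\in\calP$. This places no restriction on the number of modes or on the barriers between them. We write $z_+=\max\{z,0\}$ and $\TV(\mu,\nu)=\int(\mu-\nu)_+$.

\subsection{Flow Matching}

Let $\varphi$ be the standard Gaussian density. For independent $X_0\sim\varphi$ and $X_1\sim\nu$, set $X_t=tX_1+(1-t)X_0$ and denote its density by $p^\nu_t$. The \emph{ideal flow} of $\nu$ is the population minimizer of CFM,
\[
    v^\nu_t(y):=\E[X_1-X_0\mid X_t=y].
\]
For a field $v$, let $\rho^v$ be the density of $Y_1$, where $\dot Y_t=v_t(Y_t)$ and $Y_0\sim\varphi$. The ideal flow of $\nu$ generates $\nu$. We measure the error of $v$ by its likelihood-weighted excess CFM risk,
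\[
    \calE(v,\nu):=\int_0^1\frac{t}{1-t}\,\E_{X_t\sim p_t^\nu}|v_t(X_t)-v_t^\nu(X_t)|^2\,\dd t .
\]
The ideal flow of $\varphi$ is $g_t(y)=(2t-1)y/\sigma_t^2$, where $\sigma_t^2=t^2+(1-t)^2$. We work with the affine space $\calV$ of fields
\begin{equation}\label{eq:param}
    v_t=g_t+(1-t)w_t,
\end{equation}
where $w$ is measurable and grows at most polynomially in $y$, uniformly in $t$. A field also defines a stochastic sampler, recalled in Appendix~\ref{app:regularity}, whose terminal density we denote by $q_v$.

\subsection{Score Calibration and Mode Weights}\label{sec:blind}

Score-Calibrated Flow (SCF) seeks a zero of a fixed-point residual \citep{li2026scf}. With its default coefficients, the residual at an ideal flow $v^\rho$ is $(1-t)\E[\nabla\log(\pi/\rho)(X_1)\mid X_t]$, where $X_1\sim\rho$. Its mean square is at most $\E_\rho|\nabla\log(\rho/\pi)|^2$, so it inherits the known insensitivity of scores to mode weights \citep{wenliang2020}. For example, let
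\begin{equation}\label{eq:example}
    \pi=\tfrac12\Normal(-m,1)+\tfrac12\Normal(m,1),\qquad
    \rho=\tfrac1{10}\Normal(-m,1)+\tfrac9{10}\Normal(m,1).
\end{equation}
Here $\pi=e^{-m^2/2}\varphi\cosh(mx)$ and $\rho/\pi=1+\frac45\tanh(mx)$. The mean square residual is thus at most $4m^2e^{-m^2/2}$, while $\TV(\rho,\pi)\to2/5$ as $m\to\infty$.

\section{Loss-Calibrated Flow}

In this section, we first derive the objective and solve it for an arbitrary sample density. We then let the flow supply its own samples, and finally pass to finite models and sample sizes. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Convex Optimality Condition for Velocity}

For an endpoint $x$, let $X_t=tx+(1-t)X_0$ and define the \emph{endpoint loss}
\begin{equation}\label{eq:ell}
    \ell_v(x):=-\log\varphi(x)+\int_0^1\frac{t}{1-t}\,
    \E\big[|v_t(X_t)-(x-X_0)|^2-|g_t(X_t)-(x-X_0)|^2\big]\dd t .
\end{equation}
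Up to terms that do not involve $v$, this is the weighted CFM loss of the single sample $x$. Substituting \eqref{eq:param} cancels the singular weight:
\begin{equation}\label{eq:ell2}
    \ell_v(x)=-\log\varphi(x)+\E_{t\sim\mathrm U(0,1),\,X_0}
    \Big[t(1-t)|w_t(X_t)|^2+\frac{2t}{\sigma_t^2}\,w_t(X_t)\cdot\big(tX_0-(1-t)x\big)\Big].
\end{equation}
Hence $\ell_v(x)$ is a finite, convex quadratic function of $v$, and forward evaluations of the network estimate it without bias. The next proposition collects known likelihood identities \citep{follmer1985,song2021,kong2023} in the form we need.

\begin{restatable}{proposition}{propLoss}\label{prop:loss}
Let $v\in\calV$.
\begin{enumerate}
\item[(a)] If $\nu\in\calP$, then $v^\nu\in\calV$ and $\ell_{v^\nu}(x)=-\log\nu(x)$ for every $x$.
\item[(b)] If $\nu$ is a density with $\nu/\pi$ bounded, then
$\E_\nu[\tau Q+\ell_v]=\log Z-\KL(\nu\|\pi)+\calE(v,\nu)$.
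\item[(c)] We have $\int e^{-\ell_v}\le1$ and $q_v\ge e^{-\ell_v}$ almost everywhere. In particular, $\KL(\nu\|q_v)\le\calE(v,\nu)$ for $\nu$ as in (b).
\end{enumerate}
\end{restatable}

By (a), the function $\tau Q+\ell_v$ is identically $\log Z$ when $v=v^\pi$. By (b), every other field makes its mean under $\pi$ larger. We cannot compute this mean. If $\pi\le M\rho$, however, it is at most the mean over the top $1/M$ fraction of values under $\rho$, and the two agree when the function is constant. The formula of \citet{rockafellar2000} for such tail means leads to the \emph{LCF objective}
\begin{equation}\label{eq:lcf}
    \calL_\rho(v,b):=b+M\,\E_{X\sim\rho}\big[(\tau Q(X)+\ell_v(X)-b)_+\big],
    \qquad v\in\calV,\ b\in\R.
\end{equation}
To describe its solution when $\rho$ does not cover $\pi$, define
\begin{equation}\label{eq:T}
    \calT_M\rho:=\min\{M\rho,\,c\pi\},
\end{equation}
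where $c$ is the smallest constant that gives total mass one. It exists and is at least one, because the mass is continuous in $c$, is at most $c$, and tends to $M>1$. Any other constant with mass one gives the same density.

\begin{restatable}{theorem}{thmConvex}\label{thm:convex}
Let $\rho$ be any probability density, let $M>1$, and set $\nu=\calT_M\rho$. Then $\calL_\rho$ is jointly convex, and for every $v\in\calV$ and $b\in\R$,
\[
    \inf\calL_\rho=\log Z-\KL(\nu\|\pi),\qquad
    \calL_\rho(v,b)-\inf\calL_\rho\ \ge\ \calE(v,\nu).
\]
Moreover, the following hold, with fields identified almost everywhere.
\begin{enumerate}
\item[(a)] If $\nu\in\calP$, the infimum is attained, and $v^\nu$ is the only minimizing field.
\item[(b)] If $\pi\le M\rho$, the unique minimizer is $(v^\pi,\log Z)$. If also $\rho\le M'\pi$, then, with $\calE=\calE(v,\pi)$,
\[
    \calE\ \le\ \calL_\rho(v,\log Z)-\log Z\ \le\ MM'\big(\calE+\sqrt{2\calE}\big).
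\]
\item[(c)] A continuous field $v\in\calV$ with a positive terminal density $\rho^v$ minimizes $\calL_{\rho^v}$, together with some $b$, if and only if $v=v^\pi$.
\end{enumerate}
\end{restatable}

Part (c) is the counterpart of the uniqueness theorem for SCF. Part (b) gives more. The solution does not move when the sample density changes, as long as it covers the target, so there is no fixed-point problem left to solve. A small optimality gap implies a small CFM risk under the target, with constant one. Conversely, when $\rho$ and $\pi$ are comparable, any model that CFM could fit to target samples has a small gap. In example \eqref{eq:example}, one minimization with $M=5$ returns $v^\pi$ for every $m$.

\subsection{Learning from Self-Generated Samples}

When no covering samples are available, we proceed in stages. Starting from $\rho_0\in\calP$, for instance $\varphi$, we set
\begin{equation}\label{eq:iteration}
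    (v^{k+1},b^{k+1})\in\operatorname*{arg\,min}\calL_{\rho_k},\qquad \rho_{k+1}:=\rho^{v^{k+1}},
\end{equation}
using the continuous version of the minimizing field.

\begin{restatable}{theorem}{thmGlobal}\label{thm:global}
For all $\pi,\rho_0\in\calP$ and $M>1$, the iteration \eqref{eq:iteration} is well defined, and $\rho_k=\calT_{M^k}\rho_0$ for $k\ge1$. Consequently:
\begin{enumerate}
\item[(a)] The error tends to zero, and
\[
    \TV(\rho_k,\pi)=\int(\pi-M^k\rho_0)_+
    \le\min\Big\{\frac{1+\chi^2(\pi\|\rho_0)}{4M^k},\ \frac{\KL(\pi\|\rho_0)}{k\log M}\Big\}.
\]
\item[(b)] We have $\rho_k=\pi$ and $v^k=v^\pi$ as soon as $M^k\ge\sup(\pi/\rho_0)$.
\item[(c)] Every iterate satisfies $\rho_k\ge\min\{\rho_0,\pi\}$.
\item[(d)] Let $\mu_k$ be any densities with $\mu_0=\rho_0$ and $\mu_{k+1}\le M\mu_k$. Then $\E_\pi f(\mu_k/\pi)\ge\E_\pi f(\rho_k/\pi)$ for every $k$ and every convex $f:[0,\infty)\to\R$.
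\end{enumerate}
\end{restatable}

The iteration has no step size and no annealing schedule. By (c), it never drains a mode below both its initial mass density and its target density. Part (d) covers every method that refits to its own samples with normalized weights at most $M$, including methods that know all densities exactly. None of them is closer to the target at any stage, in any such divergence. The optimality of \eqref{eq:T} is known from rejection sampling \citep{verine2024}. The point here is that a convex regression attains it without access to the density ratio.

\paragraph{Inexact stages.}
Theorem~\ref{thm:global} amplifies regions of tiny mass, which an inexact model can lose. We therefore pass half of the endpoints through an exploration kernel with density $\Gamma(x,y)$. It may add noise, take an unadjusted Langevin step, or draw from a replay buffer. It need not preserve $\pi$, and its density is used only in the analysis. Let $\Phi\in(0,1]$ satisfy, for every measurable set $A$,
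\begin{equation}\label{eq:conductance}
    \int_A\!\int_{A^c}\Lambda(x,y)\,\dd y\,\dd x\ge\Phi\,\pi(A)\pi(A^c),\qquad
    \Lambda(x,y):=\min\{\pi(x)\Gamma(x,y),\pi(y)\Gamma(y,x)\}.
\end{equation}
Thus $\Phi$ is a lower bound on the conductance that $\Gamma$ would have after a Metropolis correction.

\begin{restatable}{theorem}{thmRobust}\label{thm:robust}
Let $M\ge4$ and assume \eqref{eq:conductance}. Let $\rho_0,\rho_1,\ldots$ be any densities such that $\rho_0(\{\rho_0\le W\pi\})\ge\frac12$ and, for every $k\ge0$,
\[
    \TV\big(\rho_{k+1},\,\calT_M(\tfrac12\rho_k+\tfrac12\rho_k\Gamma)\big)\le\varepsilon .
\]
Then $\TV(\rho_k,\pi)\le2W(1+\Phi/6)^{1-k}+27\varepsilon/\Phi$ for every $k\ge1$.
\end{restatable}

The error $\varepsilon$ may come from the network, the optimizer, or a few-step solver. For the stochastic sampler, an optimality gap of $2\varepsilon^2$ suffices, by Theorem~\ref{thm:convex}, Proposition~\ref{prop:loss}(c) and Pinsker's inequality. The number of stages scales as $1/\Phi$, whereas Cheeger's inequality gives $1/\Phi^2$ steps for the Metropolis chain. If $\Gamma$ draws from a replay density $\mu$ with $\pi\le M_0\mu$, then $\Phi=1/M_0$ is admissible, whatever the barriers.

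\subsection{Finite Models and Finite Samples}

We now consider linear models $v^\theta_t=g_t+(1-t)\Psi_t\theta$, with $\theta\in\R^p$ and features $\Psi_t(y)\in\R^{d\times p}$ of polynomial growth. Write $\ell_\theta=\ell_{v^\theta}$. For the empirical distribution of $x_1,\ldots,x_n$ and $M=n$, minimizing \eqref{eq:lcf} over $b$ gives
\begin{equation}\label{eq:emp}
    \widehat\calL(\theta):=\max_{i\le n}\,[\tau Q(x_i)+\ell_\theta(x_i)].
\end{equation}
This is a maximum of $n$ convex quadratics, and it has no tuning parameter.

\begin{restatable}{theorem}{thmFinite}\label{thm:finite}
There is a universal constant $C$ with the following property. Let $\pi\le M\rho$, let $\eta,\delta\in(0,\frac12]$ and $\varepsilon\ge0$, and draw
$n\ge C\frac M\eta\big(p\log\frac M\eta+\log\frac1\delta\big)$ independent samples from $\rho$. With probability at least $1-\delta$, every $\theta$ with $\widehat\calL(\theta)\le\log Z+\varepsilon$ satisfies
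\[
    \TV(q_{v^\theta},\pi)\le\varepsilon+\eta,\qquad
    \widehat\calL(\theta)\ge\log Z-2\eta,
\]
and $\calE(v^\theta,\nu)\le\varepsilon+2\eta$ for some density $\nu$ with $\TV(\nu,\pi)\le\eta$. If the model contains $v^\pi$, this applies to every $\varepsilon$-minimizer of $\widehat\calL$.
\end{restatable}

Both the sampler and $\log Z$ are learned at rate $\widetilde O(Mp/n)$, with no further dependence on the dimension, the features, or the target. For comparison, CFM on $n$ \emph{exact} target samples cannot improve on order $\sqrt{p/n}$ in total variation, even for the family $\Normal(\theta,I_p)$. The gain comes from the values of $Q$.

From a Gaussian start, $M$ is typically exponential in $d$. Self-generated samples remove this cost when the model can also represent intermediate targets. Fix $B>0$ and $\eta\in(0,1)$, and set
\[
    R:=B+1+\sqrt d+\sqrt{2\log(1/\eta)},\qquad K:=\lceil2R^2\rceil,\qquad D:=\{x:|x|\le R\}.
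\]
Let $\pi_k\propto e^{U_k}$, where $U_k=(1-\frac kK)\log\varphi+\frac kK\tau Q$, and write $v^{\pi_k}=g+(1-t)w^k$. We assume the following for $k=1,\ldots,K$, with features that may depend on $k$.
\begin{enumerate}
\item[(A1)] \emph{Bounded features.} $\Psi$ and $\nabla_y\Psi$ are continuous on $[0,1]\times\R^d$, and $|\Psi_t\theta|,\ |\nabla\cdot(\Psi_t\theta)|\le|\theta|$.
\item[(A2)] \emph{Approximation.} For some $\theta_k^\circ$ with $|\theta_k^\circ|\le B$, the field $\Psi\theta_k^\circ-w^k$ and its divergence are bounded by $\eta/R$.
\item[(A3)] \emph{Conditioning.} $\int_0^1t(1-t)\,\E_{p_t^{\pi_k}}[\Psi_t^\top\Psi_t]\,\dd t\succeq\lambda I$.
\end{enumerate}
Start from $\theta_0=0$. At stage $k$, draw $n$ endpoints from the ODE of the previous model, and discard those outside $D$. Let $\theta_k$ minimize \eqref{eq:emp} over $|\theta|\le B$ to within $\eta$, with $U_k$ in place of $\tau Q$.

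\begin{restatable}{theorem}{thmCold}\label{thm:cold}
Assume (A1)--(A3) and $\varepsilon:=27R\sqrt{\eta/\lambda}\le1$. Let $n\ge\frac C\eta\big(p\log\frac1\eta+\log\frac K\delta\big)$, where $C$ is universal and $\delta\in(0,1)$. With probability at least $1-\delta$, the density $\rho_K$ generated by the ODE of $v^{\theta_K}$ satisfies
\[
    \sup_{x\in D}\Big|\log\frac{\rho_K(x)}{\pi(x)}\Big|\le\varepsilon,
    \qquad \TV(\rho_K,\pi)\le2\varepsilon .
\]
\end{restatable}

The procedure uses $\widetilde O(pR^4/(\lambda\varepsilon^2))$ ODE solves and evaluations of $Q$. The coefficients of each quadratic $\ell_\theta(x_i)$ are expectations in \eqref{eq:ell2} with variance $O(R^2)$. Monte Carlo estimates therefore suffice, and the remaining computation is polynomial. The assumptions are strong, but they concern what the model can represent. They involve neither a Poincar\'e constant nor the overlap of $\varphi$ with $\pi$.

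\subsection{Bounded Domains}

For actions in $(-1,1)^d$, we use the latent parameterization $a=\tanh x$ of \citet{li2026scf}, which adds a log-Jacobian to $\tau Q$ and preserves density ratios. Suppose $Q$ is $L$-Lipschitz for the maximum norm, with $\tau L\ge1$. The latent versions of the target and of the uniform density $\rho_0$ then lie in $\calP$. Integrating $e^{\tau Q}$ over a cube of side $1/(\tau L)$ with a corner at $a$ gives $\pi(a)/\rho_0(a)\le e(2\tau L)^d$. By Theorem~\ref{thm:global}(b), the ideal iteration produces the exact Boltzmann policy of any such critic after
$\lceil(1+d\log(2\tau L))/\log M\rceil$ stages.

\section{Applications to Generative Reinforcement Learning}

Consider a Markov decision process with transition kernel $P$, reward $r$, initial distribution $d_0$, and discount $\gamma\in[0,1)$. Actions lie in $\R^d$. For bounded actions, the log-Jacobian divided by $\tau$ is included in $r$. The optimal soft value $V^*$ and policy $\pi^*$ satisfy
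\begin{equation}\label{eq:bellman}
    \tfrac1\tau\log\pi^*(a|s)=r(s,a)+\gamma(PV^*)(s,a)-V^*(s).
\end{equation}
Let $d^*$ be the normalized discounted state--action occupancy of $\pi^*$. For a state-dependent field, define $\calE^*(v):=\E_{s\sim d^*}\,\calE(v(\cdot,s),\pi^*(\cdot|s))$.

\paragraph{Joint objective.}
The threshold $b$ in \eqref{eq:lcf} estimates a log normalizing constant, which in RL is $\tau$ times the soft value. We therefore let the value function serve as the threshold. For a replay distribution $\calD$, set
\begin{align*}
    \Delta_{v,V}(s,a)&:=r(s,a)+\tfrac1\tau\ell_{v(\cdot,s)}(a)+\gamma(PV)(s,a)-V(s),\\
    \calL^{\mathrm{RL}}_\calD(v,V)&:=(1-\gamma)\E_{d_0}[V]+M\,\E_\calD\big[(\Delta_{v,V})_+\big].
\end{align*}
The endpoint loss supplies the entropy term, which the critic loss of SCF omits.

\begin{restatable}{theorem}{thmRL}\label{thm:rl}
Assume the regularity conditions of Appendix~\ref{app:regularity} and $d^*\le M\calD$. Then $\calL^{\mathrm{RL}}_\calD$ is jointly convex. Its minimum $\calL^*=(1-\gamma)\E_{d_0}[V^*]$ is attained at $(v^{\pi^*},V^*)$, and
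\[
    \calE^*(v)\le\tau\big(\calL^{\mathrm{RL}}_\calD(v,V)-\calL^*\big)\quad\text{for all }(v,V).
\]
The occupancy of the policy $q_v$ is within total variation $\sqrt{\calE^*(v)/(2(1-\gamma))}$ of $d^*$.
\end{restatable}

\paragraph{Training.}
Let $(v,V)$ depend affinely on a parameter $\vartheta$ in a compact convex set of diameter $D_0$. At step $j$, draw one initial state, and one state--action pair from a replay distribution $\calD_j$ that may depend on the past. Replace $\Delta$ by an unbiased estimate that is convex in $\vartheta$, and take a projected subgradient step on the resulting sample objective.

\begin{restatable}{proposition}{propSGD}\label{prop:sgd}
Suppose that, at every step, $d^*\le M\calD_j$ and the sample subgradient has second moment at most $G^2$. Suppose also that a fixed parameter $\vartheta^\circ$ satisfies $\calL^{\mathrm{RL}}_{\calD_j}(\vartheta^\circ)\le\calL^*+\varepsilon$, and that the estimate of $\Delta$ at $\vartheta^\circ$ has mean square error at most $\varsigma^2$. After $T$ steps of size $D_0/(G\sqrt T)$, the averaged field satisfies
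\[
    \E\,\calE^*(\bar v)\le\tau\big(\varepsilon+M\varsigma+D_0G/\sqrt T\big).
\]
\end{restatable}

If the model contains $(v^{\pi^*},V^*)$, then $\varepsilon=0$. No closure under Bellman updates is needed, and the behavior policy may be unknown. With deterministic dynamics, averaging \eqref{eq:ell2} over $J$ interpolants gives $\varsigma=O(J^{-1/2})$ whenever a single draw has finite variance. Stochastic dynamics also require $J$ draws of the next state.

\section{Conclusion}

We showed that the ideal flow of an unnormalized density minimizes a convex objective that can be evaluated on biased samples of unknown density. This gives global convergence from self-generated samples, finite-sample guarantees without a mixing assumption, and a convex formulation of maximum-entropy RL with flow policies.

The results have limits. They concern a new objective, and do not establish convergence of SCF itself. Ranking an endpoint takes several network evaluations, where the SCF target takes one. Convexity holds in the velocity, so it passes to linear models but not to the weights of a deep network. Finally, we report no experiments.

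\appendix

\section{Related Work}\label{app:related}

\subsection{Learning to Sample from Unnormalized Densities}

\paragraph{Self-consistency.}
Adjoint Sampling \citep{havens2025}, Bridge Matching Sampler \citep{blessing2026bms}, Flow Sampling \citep{havens2026}, and SCF \citep{li2026scf} regress on the target score at generated endpoints. SCF is our starting point. We follow it in seeking an optimality condition on a general velocity field whose solution is the ideal CFM flow. Our condition is the minimization of a convex function, and its gap controls the sampling error even in example \eqref{eq:example}.

\paragraph{Density-based corrections.}
\citet{dern2025} weight CFM by importance ratios. \citet{he2026} prove population-level convergence of a tempered importance-weighted iteration on discrete spaces. The strongest convergence theory we know for flows is that of Newton Matching \citep{li2026newton}, whose ideal iteration converges globally under mild conditions and quadratically near the target. Its exact stages use the log density of the current model and are followed by a canonicalization step. LCF needs neither. It accepts samples that no tractable model generated, and its ideal iteration has an exact error formula and terminates when the initial density ratio is bounded. Tempering, as used in Theorem~\ref{thm:cold}, is a standard device.

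\paragraph{Off-policy and one-sided losses.}
Trajectory balance \citep{malkin2023} and the log-variance loss \citep{richter2024} also avoid the sample density. They square a log ratio that is quadratic in the drift, which destroys convexity. The closest objective to ours is that of \citet{felardos2023}, who train normalizing flows by penalizing only the positive part of a centered log density ratio. \citet{li2016} train on the sample with the largest importance ratio. Both use exact model densities. The minimax view of entropy behind Theorem~\ref{thm:convex} goes back to \citet{topsoe1979} and \citet{grunwald2004}. Our contribution is to combine it with the convexity of the endpoint loss, and to solve the resulting problem and its iteration. Away from an optimum, a CFM loss need not equal a negative log-likelihood \citep{han2026}. We use that equality only for ideal flows.

\paragraph{Rejection sampling.}
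The density \eqref{eq:T} is the output of optimal budgeted rejection sampling \citep{verine2024}, and \citet{block2023} give related bounds. \citet{hertrich2025} interleave rejection steps with flows. These procedures evaluate or estimate the ratio $\pi/\rho$.

\subsection{Generative Reinforcement Learning}

SCF and fixed-point flow matching \citep{blessing2026ffm} alternate between a critic and a self-consistent actor. \citet{park2026} refit the actor to MCMC-refined actions and prove monotone improvement for a fixed critic. The objective of Theorem~\ref{thm:rl} follows the smoothed linear program of \citet{desai2012}, and the sampling argument in Theorem~\ref{thm:finite} follows \citet{defarias2004}. Path consistency learning \citep{nachum2017} squares a similar residual using the policy's log density. \citet{lee2019} cast entropy maximization as a game against a density model. The endpoint loss lets a flow policy enter such a program as a convex variable.

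\section{Proofs of Theoretical Results}\label{app:proofs}

Appendix~\ref{app:regularity} fixes the remaining conventions and lists the standard results we use. Each statement is then repeated before its proof.

\subsection{Regularity Conditions and Standard Results}\label{app:regularity}

\paragraph{Stochastic sampler.}
For $v=g+(1-t)w\in\calV$, introduce the time variable $\kappa=t^2/\sigma_t^2\in[0,1]$ and the drift $u_\kappa(z)=\sigma_t^2w_t(\sigma_t^2z/t)$. The stochastic sampler solves
\[
    \dd\xi_\kappa=u_\kappa(\xi_\kappa)\,\dd\kappa+\dd W_\kappa,\qquad\xi_0=0,
\]
where $W$ is a Brownian motion, and $q_v$ is the density of $\xi_1$. Statements about $q_v$ assume a weak solution with $\int_0^1|u_\kappa(\xi_\kappa)|^2\dd\kappa<\infty$ almost surely. This is automatic for bounded $w$.

\paragraph{Reinforcement learning.}
All functions are jointly measurable. The value functions $V$ and $V^*$ are bounded. We assume $\pi^*(\cdot|s)\in\calP$ and $v(\cdot,s)\in\calV$, with moment and growth bounds that are uniform in $s$.

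\paragraph{Standard results.}
Write $v^\nu=g+(1-t)w^\nu$. Tweedie's formula reads
\begin{equation}\label{eq:tweedie}
    \nabla\log p_t^\nu(y)=t\,w_t^\nu(y)-y/\sigma_t^2 .
\end{equation}
\begin{enumerate}
\item[(S1)] \emph{De Bruijn's identity} \citep{barron1986}. For a density $\nu$ with finite second moment, $\KL(\nu\|\varphi)$ is the integral over $h\in(0,\infty)$ of the Fisher information of $e^{-h}X_1+\sqrt{1-e^{-2h}}X_0$ relative to $\varphi$. With $e^{-h}=t/\sigma_t$ and \eqref{eq:tweedie}, this is $\KL(\nu\|\varphi)=\calE(g,\nu)$.

\item[(S2)] \emph{Characteristics} \citep[Proposition~8.1.8]{ambrosio2008}. Let a weakly continuous curve $p_t$ solve the continuity equation for a field $v$ that is locally bounded and locally Lipschitz in space, uniformly in time, with $\int\E_{p_t}|v_t|\dd t<\infty$. Then the flow exists from $p_0$-almost every point and maps $p_0$ to $p_t$.

\item[(S3)] \emph{Nets.} Sets of the form $\{x:F(\omega,x)>0\}$, where $F$ is a polynomial of degree at most two in $\omega\in\R^{p+1}$, form a class of VC dimension $O(p)$ \citep[Theorem~8.3]{anthony1999}. For $\eta,\delta\le\frac12$, an independent sample of size $\frac C\eta(p\log\frac1\eta+\log\frac1\delta)$ meets every such set of probability above $\eta$, with probability at least $1-\delta$ \citep{blumer1989}.
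\end{enumerate}

If $\nu$ has an exponential moment, the posterior mean and covariance of $X_1$ given $X_t=y$ are bounded on compact subsets of $[0,1)\times\R^d$. Hence (S2) applies to $v^\nu$ on $[0,t_1]$ for each $t_1<1$. Since $\int_0^1\E|v_t^\nu(Y_t)|\dd t\le\E|X_1-X_0|$, the limit $Y_1$ exists and has density $\nu$. Thus the ideal flow generates $\nu$ in every case considered below.

\subsection{Endpoint Loss}

\propLoss*

\begin{proof}
\emph{Growth of $w^\nu$.}
Let $\nu\in\calP$, and let $C$ denote constants independent of $t$ and $y$. We first show that
\begin{equation}\label{eq:postmoment}
    \E[e^{\epsilon|X_1|}\mid X_t=y]\le\exp\big(C(1+|y|)^C\big).
\end{equation}
For $t\le\frac12$, the likelihood $\exp(-|y-tx|^2/(2(1-t)^2))$ is at most one. By Jensen's inequality, its mean under $\nu$ is at least $e^{-C(1+|y|^2)}$. This gives \eqref{eq:postmoment}.

For $t\ge\frac12$, the posterior is proportional to $\nu(x)\Normal(x;y/t,h^2I)$, with $h=(1-t)/t\le1$. Since $|\log\nu|$ grows polynomially, the ball $|x-y/t|\le1$ contributes at least $\exp(-C(1+|y|)^C)$ to the normalizer. On this ball, $e^{\epsilon|x|}\le e^{\epsilon(2|y|+1)}$. Outside it, the Gaussian factor is bounded uniformly in $h$. This again gives \eqref{eq:postmoment}.

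By Markov's inequality, every posterior moment of $X_1$ therefore grows at most polynomially in $y$, uniformly in $t$. For $t\le\frac12$, we use $v^\nu_t(y)=(\E[X_1|X_t=y]-y)/(1-t)$. For $t\ge\frac12$, we use \eqref{eq:tweedie} and $\nabla\log p^\nu_t(y)=\E[\nabla\log\nu(X_1)|X_t=y]/t$, which follows by integration by parts. In both ranges $w^\nu$ grows polynomially, so $v^\nu\in\calV$.

\emph{A bridge representation.}
Under $\E^x$, let $\xi$ be the Brownian bridge from $0$ to $x$, with drift $(x-\xi_\kappa)/(1-\kappa)$. For $v\in\calV$, define
\[
    A:=\int_0^1u_\kappa(\xi_\kappa)\cdot\dd\xi_\kappa-\frac12\int_0^1|u_\kappa(\xi_\kappa)|^2\dd\kappa .
\]
The variable $\xi_\kappa$ has the law of $tX_t/\sigma_t^2$, where $X_t=tx+(1-t)X_0$. Under this identification,
\[
    u_\kappa(\xi_\kappa)=\sigma_t^2w_t(X_t),\qquad
    \frac{x-\xi_\kappa}{1-\kappa}=\frac{(1-t)x-tX_0}{1-t},\qquad
    \dd\kappa=\frac{2t(1-t)}{\sigma_t^4}\dd t .
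\]
Since $\E^x|u_\kappa(\xi_\kappa)|^2$ is bounded, $A$ is integrable and its martingale part has mean zero. Comparing with \eqref{eq:ell2} yields
\begin{equation}\label{eq:bridge}
    \E^x[A]=-\ell_v(x)-\log\varphi(x).
\end{equation}

\emph{Part (a).}
With $y=\sigma_t^2z/t$, Bayes' rule gives
\[
    H_\kappa(z):=\frac{p^\nu_t(y)}{p^\varphi_t(y)}
    =\int\frac{\nu(x')}{\varphi(x')}\,\Normal(x';z,(1-\kappa)I)\,\dd x'.
\]
This function solves $\partial_\kappa H+\frac12\nabla\cdot\nabla H=0$ for $\kappa\in(0,1)$. By \eqref{eq:tweedie}, $\nabla\log H$ is the drift $u$ associated with $v^\nu$. It\^o's formula gives
$\dd\log H_\kappa(\xi_\kappa)=u\cdot\dd\xi-\frac12|u|^2\dd\kappa$.
As $(\kappa,z)\to(0,0)$, the exponential moment and dominated convergence give $H_\kappa(z)\to1$. As $(\kappa,z)\to(1,x)$, continuity of $\nu$ gives $H_\kappa(z)\to\nu(x)/\varphi(x)$. Hence $A=\log(\nu(x)/\varphi(x))$ almost surely, and \eqref{eq:bridge} proves (a).

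\emph{Part (b).}
Since $\nu/\pi$ is bounded and $\pi\in\calP$, all moments of $\nu$ are finite, and so is $\KL(\nu\|\varphi)$. Integrate \eqref{eq:ell} against $\nu$. For each $t$, orthogonality of conditional expectations turns the bracket into $\E|v_t-v_t^\nu|^2-\E|g_t-v_t^\nu|^2$. By (S1),
\[
    \E_\nu[\ell_v]=-\E_\nu[\log\varphi]+\calE(v,\nu)-\KL(\nu\|\varphi)
    =-\E_\nu[\log\nu]+\calE(v,\nu).
\]
Adding $\E_\nu[\tau Q]=\log Z+\E_\nu[\log\pi]$ proves (b).

\emph{Part (c).}
By \eqref{eq:bridge} and Jensen's inequality, $e^{-\ell_v(x)}\le\varphi(x)\E^x[e^A]$. The integral of the right-hand side is the mean of a stochastic exponential under Wiener measure, which is at most one. The integral $\int_0^1|u|^2\dd\kappa$ is finite almost surely both for Brownian motion and for the sampler. The law of the sampler therefore has density $e^A$ with respect to Wiener measure \citep[Theorem~7.7]{liptser2001}. Conditioning on the endpoint gives $q_v(x)=\varphi(x)\E^x[e^A]$. Finally, $\KL(\nu\|q_v)\le\E_\nu[\log\nu+\ell_v]=\calE(v,\nu)$.
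\end{proof}

\subsection{Convex Optimality Condition}

\thmConvex*

\begin{proof}
The positive part is convex and nondecreasing, and $\ell_v(x)$ is convex in $v$. Hence $\calL_\rho$ is convex. Since $\nu\le M\rho$, Proposition~\ref{prop:loss}(b) gives
\begin{equation}\label{eq:lower}
    \calL_\rho(v,b)\ge b+\E_\nu[(\tau Q+\ell_v-b)_+]\ge\E_\nu[\tau Q+\ell_v]
    =\log Z-\KL(\nu\|\pi)+\calE(v,\nu).
\end{equation}

It remains to bound the infimum from above. Let $c$ be as in \eqref{eq:T}, and set $\psi=\log(c\pi/\nu)\in[0,\infty]$. Wherever $\psi>0$, we have $\nu=M\rho$. Consequently,
\begin{equation}\label{eq:psi}
    M\,\E_\rho[\psi]=\E_\nu[\psi]=\log c-\KL(\nu\|\pi),\qquad \E_\pi[e^{-\psi}]=1/c .
\end{equation}
For a bounded Lipschitz function $f\ge0$, the density $\mu=\pi e^{-f}/\E_\pi[e^{-f}]$ belongs to $\calP$. Set $b_f=\log Z+\log\E_\pi[e^{-f}]$. Proposition~\ref{prop:loss}(a) gives $\tau Q+\ell_{v^\mu}-b_f=f$, so
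\[
    \calL_\rho(v^\mu,b_f)=\log Z+\log\E_\pi[e^{-f}]+M\,\E_\rho[f].
\]
Let $f$ converge boundedly and almost everywhere to $\min\{\psi,N\}$, by mollification, and then let $N\to\infty$. By \eqref{eq:psi}, the right-hand side tends to $\log Z-\KL(\nu\|\pi)$. Together with \eqref{eq:lower}, this proves the two main assertions.

\emph{Part (a).}
If $\nu\in\calP$, then $\tau Q+\ell_{v^\nu}-\log(Z/c)=\psi$. By \eqref{eq:psi}, the pair $(v^\nu,\log(Z/c))$ attains the infimum. Every minimizing field has $\calE(v,\nu)=0$. It equals $v^\nu$ almost everywhere, because $p_t^\nu>0$.

\emph{Part (b).}
If $\pi\le M\rho$, then $c=1$ and $\nu=\pi$. The function $\calL_\rho(v^\pi,b)=b+M(\log Z-b)_+$ has the unique minimizer $b=\log Z$. For the upper bound, let $h=\ell_v+\log\pi$. Proposition~\ref{prop:loss} gives $\E_\pi[h]=\calE$ and $\E_\pi[e^{-h}]\le1$. Since $e^{-h}-1+h\ge\frac12(-h)_+^2$, we obtain $\E_\pi[(-h)_+]\le\sqrt{2\calE}$. Therefore,
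\[
    \calL_\rho(v,\log Z)-\log Z=M\,\E_\rho[h_+]\le MM'\,\E_\pi[h_+]\le MM'\big(\calE+\sqrt{2\calE}\big).
\]

\emph{Part (c).}
The field $v^\pi$ minimizes $\calL_\pi$ by (b). Conversely, suppose $v$ minimizes $\calL_\rho$ with $\rho=\rho^v$. Then $\calE(v,\nu)=0$, so $v=v^\nu$ by continuity. This field generates $\nu$, which gives $\rho=\min\{M\rho,c\pi\}$. Since $\rho>0$ and $M>1$, we must have $\rho=c\pi$. Hence $\nu=\rho=\pi$.
\end{proof}

\subsection{Convergence from Self-Generated Samples}

\thmGlobal*

\begin{proof}
If $\rho\in\calP$, then $\calT_M\rho\in\calP$. Indeed, its logarithm is the minimum of two functions with the required regularity, and it is bounded by a multiple of $\pi$. By Theorem~\ref{thm:convex}(a), $v^{k+1}$ is the ideal flow of $\calT_M\rho_k$, and $\rho_{k+1}=\calT_M\rho_k$. If $\rho_k=\min\{M^k\rho_0,c_k\pi\}$, then for some $c$,
\[
    \rho_{k+1}=\min\big\{M^{k+1}\rho_0,\ \min\{Mc_k,c\}\,\pi\big\}.
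\]
This has mass one, so it equals $\calT_{M^{k+1}}\rho_0$. The formula follows by induction.

Since $c_k\ge1$, we have $\min\{\rho_k,\pi\}=\min\{M^k\rho_0,\pi\}$. This proves (b), (c), and the equality in (a). Convergence to zero follows from $\rho_0>0$ and dominated convergence. For the two bounds, take $z=\pi/\rho_0$ and $m=M^k$, and integrate against $\rho_0$ the inequalities
\[
    (z-m)_+\le\frac{z^2}{4m},\qquad (z-m)_+\log m\le z\log z-z+1 .
\]
The second holds because its right-hand side is nonnegative and convex, with slope $\log m$ at $z=m$.

For (d), set $h=\rho_k/\pi\in(0,c_k]$ and $\tilde h=\mu_k/\pi$, and let $f'$ be the right derivative of $f$. Wherever $h<c_k$, we have $\rho_k=M^k\rho_0\ge\mu_k$ and $f'(h)\le f'(c_k)$. Thus, everywhere,
\[
    f(\tilde h)\ge f(h)+f'(h)(\tilde h-h)\ge f(h)+f'(c_k)(\tilde h-h).
\]
The last term has mean zero under $\pi$, which proves (d).
\end{proof}

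For inexact stages, we first show that one exploration step finds target mass not yet covered.

\begin{proposition}\label{prop:expansion}
Assume \eqref{eq:conductance}, and define $(Sf)(y):=\pi(y)^{-1}\int f(x)\Lambda(x,y)\dd x$. If $0\le f\le1$ and $a=\E_\pi[f]$, then
$\E_\pi[\min\{2f+2Sf,1\}]\ge a+\frac\Phi3a(1-a)$.
\end{proposition}

\begin{proof}
Let $A=\{f\ge\frac12\}$, $z=S\mathbf 1_A$, and $\beta=\E_\pi|f-\mathbf 1_A|$. Then $0\le z\le1$ and $2Sf\ge z$. The minimum equals one on $A$. On $A^c$, it is at least $2f+\frac13(1-2f)z$. Therefore,
\[
    \E_\pi[\min\{2f+2Sf,1\}]-a
    \ge\beta+\tfrac13\E_\pi[\mathbf 1_{A^c}(1-2f)z]
    \ge\beta+\tfrac13\big(\Phi\,\pi(A)\pi(A^c)-2\beta\big).
\]
Since $|\pi(A)-a|\le\beta$, we have $\pi(A)\pi(A^c)\ge a(1-a)-\beta$. The claim follows from $\Phi\le1$.
\end{proof}

\thmRobust*

\begin{proof}
We may assume $\varepsilon\le\frac12$. Let $\nu_{k+1}=\calT_M(\frac12\rho_k+\frac12\rho_k\Gamma)$. Its constant $c_{k+1}$ is the smallest solution of $F_k(c)=1$, where
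\[
    F_k(c):=\int\min\big\{\tfrac M2(\rho_k+\rho_k\Gamma),\,c\pi\big\}.
\]
The function $F_k$ is nondecreasing and concave, with $F_k(0)=0$. The assumption on $\rho_0$ gives $F_0(2W)\ge1$, so $c_1\le2W$. Set $e_k=1-1/c_k$. Since $\pi\ge\nu_k/c_k$,
\begin{equation}\label{eq:ek}
    \TV(\rho_k,\pi)\le\varepsilon+\int(\nu_k-\pi)_+\le\varepsilon+e_k .
\end{equation}

\emph{Progress.}
Let $k\ge1$ and $f=\nu_k/(c_k\pi)$, which takes values in $[0,1]$ and has mean $1/c_k$. We have $\nu_k\Gamma\ge c_k\pi\,Sf$. Moreover, both $\TV(\rho_k,\nu_k)$ and $\TV(\rho_k\Gamma,\nu_k\Gamma)$ are at most $\varepsilon$. Using $M\ge4$ and Proposition~\ref{prop:expansion},
\[
    F_k(c_k)\ge c_k\,\E_\pi[\min\{2f+2Sf,1\}]-4\varepsilon\ge1+\tfrac\Phi3e_k-4\varepsilon .
\]
Write $\alpha=\Phi/6$. If $e_k\ge24\varepsilon/\Phi$, then $F_k(c_k)\ge1+\alpha e_k$, and concavity gives $c_{k+1}\le c_k/(1+\alpha e_k)$. In that case,
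\begin{equation}\label{eq:contract}
    c_{k+1}-1\le(c_k-1)\,\frac{1-\alpha(1-e_k)}{1+\alpha e_k}\le\frac{c_k-1}{1+\alpha}.
\end{equation}

\emph{Bounded loss in any stage.}
The function $(1+2\varepsilon)\nu_k$ lies below both $2\nu_k$ and $(1+2\varepsilon)c_k\pi$. Hence $F_k((1+2\varepsilon)c_k)\ge(1+2\varepsilon)-2\varepsilon=1$. It follows that $c_{k+1}\le(1+2\varepsilon)c_k$, and so $e_{k+1}\le e_k+2\varepsilon$.

If $e_j\ge24\varepsilon/\Phi$ for all $1\le j<k$, then \eqref{eq:contract} gives $e_k\le c_k-1\le2W(1+\alpha)^{1-k}$. Otherwise, the sequence has already been below $24\varepsilon/\Phi$. It can exceed this level by at most $2\varepsilon$, and above it the sequence does not increase. Thus $e_k\le26\varepsilon/\Phi$. In both cases, \eqref{eq:ek} gives the result.
\end{proof}

\subsection{Finite Models and Finite Samples}

Both theorems use the following consequence of Proposition~\ref{prop:loss}(b). Suppose $\tau Q+\ell_v\le b$ on a set $A$ with $\pi(A^c)\le\frac12$, and let $\nu=\pi(\cdot|A)$. Since $\KL(\nu\|\pi)=-\log\pi(A)\le2\pi(A^c)$,
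\begin{equation}\label{eq:restricted}
    0\le\calE(v,\nu)\le b-\log Z+2\pi(A^c).
\end{equation}

\thmFinite*

\begin{proof}
For each $x$, the function $\tau Q(x)+\ell_\theta(x)-b$ is a polynomial of degree at most two in $(\theta,b)$. Let $A_\theta=\{\tau Q+\ell_\theta\le\widehat\calL(\theta)\}$, whose complement contains no sample. By (S3), with probability at least $1-\delta$, we have $\rho(A_\theta^c)\le\eta/M$ for all $\theta$ simultaneously. Then $\pi(A_\theta^c)\le\eta$.

Let $\nu=\pi(\cdot|A_\theta)$, so that $\TV(\nu,\pi)\le\eta$. Applying \eqref{eq:restricted} with $b=\widehat\calL(\theta)$ gives both the lower bound on $\widehat\calL(\theta)$ and the bound on $\calE(v^\theta,\nu)$. On $A_\theta$, Proposition~\ref{prop:loss}(c) gives $q_{v^\theta}\ge e^{-\ell_\theta}\ge e^{-\varepsilon}\pi$. Hence $\int(\pi-q_{v^\theta})_+\le\varepsilon+\eta$. Finally, if $v^{\theta^\circ}=v^\pi$, then $\widehat\calL(\theta^\circ)=\log Z$ by Proposition~\ref{prop:loss}(a).
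\end{proof}

\thmCold*

\begin{proof}
Each $\pi_k$ lies in $\calP$, so Proposition~\ref{prop:loss} and \eqref{eq:restricted} apply with $U_k$ and $Z_k=\int e^{U_k}$ in place of $\tau Q$ and $Z$. Set $B'=B+1$. By (A1) and (A2), the fields $w^k$ and $\Psi\theta$, for $|\theta|\le B$, are bounded by $B'$. Assumption (A1) also forces $\lambda\le\frac16$, and $\varepsilon\le1$ gives $\eta\le\lambda/729$.

\emph{Step 1: consecutive targets overlap.}
We have $g_t(y)=\dot\sigma_ty/\sigma_t$ and $1-t\le\sigma_t$. Along the ODE of any field with $|w|\le B'$, it follows that
\begin{equation}\label{eq:speed}
    \Big|\frac{\dd}{\dd t}\frac{Y_t}{\sigma_t}\Big|=\frac{1-t}{\sigma_t}|w_t(Y_t)|\le B'.
\end{equation}
For the ideal flow of $\pi_k$, this gives $|Y_1|\le|Y_0|+B'$. Hence $\E_{\pi_k}|X|\le R$, and Gaussian concentration gives $\pi_k(D^c)\le\eta$.

By \eqref{eq:tweedie}, $\log(p_t^\pi/p_t^\varphi)$ is $B'$-Lipschitz. Letting $t\to1$, so is $f:=\log(\pi/\varphi)$. For $x\in D$, Jensen's inequality yields
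\begin{equation}\label{eq:overlap}
    \frac{\pi_k(x)}{\pi_{k-1}(x)}=\frac{e^{f(x)/K}}{\E_{\pi_{k-1}}[e^{f/K}]}
    \le\exp\Big(\frac{f(x)-\E_{\pi_{k-1}}[f]}K\Big)\le e^{2B'R/K}\le e .
\end{equation}

\emph{Step 2: field errors control loss and density errors.}
Let $|\theta|\le B$, and suppose that $h=\Psi\theta-w^k$ and $\nabla\cdot h$ are bounded by $\alpha$. We have $\int_0^12t^2/\sigma_t^2\,\dd t=1$ and $2t(1-t)\le\sigma_t^2$. Thus \eqref{eq:ell2} and Proposition~\ref{prop:loss}(a) give, for $x\in D$,
\begin{equation}\label{eq:losserr}
    |\ell_\theta(x)+\log\pi_k(x)|\le\alpha\big(B'/3+\sqrt d+|x|\big)\le2R\alpha .
\end{equation}
The field $v^\theta$ is continuously differentiable in space and grows linearly, so its flow is a diffeomorphism. Let $\mu_t$ be the density of its trajectory $Y_t$, and let $p_t=p_t^{\pi_k}$. The two continuity equations give
\[
    \frac{\dd}{\dd t}\log\frac{\mu_t}{p_t}(Y_t)
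    =-(1-t)\big(\nabla\cdot h_t+h_t\cdot\nabla\log p_t\big)(Y_t).
\]
If $Y_1\in D$, then \eqref{eq:speed} gives $|Y_t|/\sigma_t\le R+B'\le2R$. By \eqref{eq:tweedie}, $(1-t)|\nabla\log p_t(Y_t)|\le B'/4+2R$. Integrating from $\mu_0=p_0$, we obtain
\begin{equation}\label{eq:denserr}
    \sup_D|\log(\mu_1/\pi_k)|\le\alpha\big(\tfrac12+B'/4+2R\big)\le3R\alpha .
\end{equation}

\emph{Step 3: induction.}
Let $\rho_k$ be the density generated after stage $k$. We show that $|\log(\rho_k/\pi_k)|\le\varepsilon$ on $D$. This holds for $k=0$, because $\rho_0=\pi_0=\varphi$. If it holds for $k-1$, then \eqref{eq:overlap} gives $\pi_k\le e^2\rho_{k-1}$ on $D$.

Condition on the earlier stages, and apply (S3) to the sets $D\cap\{U_k+\ell_\theta>b\}$. With probability at least $1-\delta/K$, each such set that contains no sample has $\rho_{k-1}$-mass at most $\eta/e^2$, and hence $\pi_k$-mass at most $\eta$. In particular, some sample lies in $D$.

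By (A2) and \eqref{eq:losserr}, $U_k+\ell_{\theta_k^\circ}\le\log Z_k+2\eta$ on $D$. The computed parameter therefore has objective at most $\log Z_k+3\eta$. Consequently, the set
\[
    A:=D\cap\{U_k+\ell_{\theta_k}\le\log Z_k+3\eta\}
\]
satisfies $\pi_k(A^c)\le2\eta$. For $\nu=\pi_k(\cdot|A)$, inequality \eqref{eq:restricted} gives $\calE(v^{\theta_k},\nu)\le7\eta$ and $\calE(v^{\theta_k^\circ},\nu)\le6\eta$. Let $\Sigma$ be the matrix in (A3), with $\nu$ in place of $\pi_k$. The triangle inequality yields
\[
    (\theta_k-\theta_k^\circ)^\top\Sigma\,(\theta_k-\theta_k^\circ)\le2(7\eta+6\eta)=26\eta .
\]
Each endpoint contributes a matrix between $0$ and $I/6$, and $\nu\ge\pi_k\mathbf 1_A$. Hence $\Sigma\succeq(\lambda-\eta/3)I\succeq\frac\lambda2I$, and $|\theta_k-\theta_k^\circ|\le8\sqrt{\eta/\lambda}$. By (A1) and (A2), Step~2 applies to $\theta_k$ with $\alpha=9\sqrt{\eta/\lambda}$. Then \eqref{eq:denserr} gives the bound $3R\alpha=\varepsilon$, which completes the induction.

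A union bound over the $K$ stages proves the first assertion. The second follows from $\int(\pi-\rho_K)_+\le\varepsilon+\pi(D^c)\le\varepsilon+\eta\le2\varepsilon$.
\end{proof}

\subsection{Reinforcement Learning}

\thmRL*

\begin{proof}
The residual $\Delta_{v,V}$ is convex in $v$ and linear in $V$, so the objective is convex. For every bounded $V$, the occupancy satisfies $\E_{d^*}[V-\gamma PV]=(1-\gamma)\E_{d_0}[V]$. Using $d^*\le M\calD$,
\[
    \calL^{\mathrm{RL}}_\calD(v,V)\ge(1-\gamma)\E_{d_0}[V]+\E_{d^*}[\Delta_{v,V}]
    =\E_{d^*}\big[r+\tfrac1\tau\ell_v\big].
\]
Substitute $r$ from \eqref{eq:bellman}, and apply the occupancy identity to $V^*$. By Proposition~\ref{prop:loss}(b) at each state, the right-hand side equals
\[
    \calL^*+\tfrac1\tau\E_{d^*}[\ell_v+\log\pi^*]=\calL^*+\tfrac1\tau\calE^*(v).
\]
At $(v^{\pi^*},V^*)$, the residual vanishes identically by \eqref{eq:bellman} and Proposition~\ref{prop:loss}(a). Thus $\calL^*$ is attained.

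For the last assertion, stop the trajectories of both policies at an independent time $N$ with $\Pr(N=j)=(1-\gamma)\gamma^j$. The final state--action pair is distributed according to the occupancy. By the chain rule and Proposition~\ref{prop:loss}(c), the divergence between the stopped trajectories is
\[
    \frac1{1-\gamma}\,\E_{s\sim d^*}\KL\big(\pi^*(\cdot|s)\,\|\,q_v(\cdot|s)\big)\le\frac{\calE^*(v)}{1-\gamma}.
\]
Data processing and Pinsker's inequality complete the proof.
\end{proof}

\propSGD*

\begin{proof}
Let $f_j$ be the sample objective at step $j$, with subgradient $\zeta_j$ at $\vartheta_j$, and let $\alpha$ be the step size. As in \citet{zinkevich2003}, convexity and nonexpansiveness of the projection give
\[
    f_j(\vartheta_j)-f_j(\vartheta^\circ)\le
    \frac{|\vartheta_j-\vartheta^\circ|^2-|\vartheta_{j+1}-\vartheta^\circ|^2}{2\alpha}+\frac\alpha2|\zeta_j|^2 .
\]
Summing yields $\frac1T\sum_j\E[f_j(\vartheta_j)-f_j(\vartheta^\circ)]\le D_0G/\sqrt T$. Given the past, Jensen's inequality and Theorem~\ref{thm:rl} show that the mean of $f_j(\vartheta_j)$ is at least
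$\calL^{\mathrm{RL}}_{\calD_j}(\vartheta_j)\ge\calL^*+\calE^*(v^{\vartheta_j})/\tau$.
Since the positive part is $1$-Lipschitz, $\E[f_j(\vartheta^\circ)]\le\calL^*+\varepsilon+M\varsigma$. Combining these bounds with the convexity of $\calE^*$ proves the proposition.
\end{proof}

\end{document}
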